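# Graph Clustering beyond a Maximum Matching: Lower Bounds and an Exact Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—A maximum matching is a feasible solution of the graph clustering (cluster editing) problem with clusters of size at most $p$, and it is optimal on triangle-free graphs. We study the problem of finding a solution that is better by $k$ edits. This problem is shown to be W[1]-hard with respect to $k$ for every fixed $p\ge4$ and for unbounded clusters, whereas the case $p=3$ is known to have a randomized fixed-parameter algorithm. We solve the problem in time $n^{O(k)}$, with an exponent independent of $p$. If $p$ is part of the input, an $f(k)n^{o(k)}$-time algorithm would yield one for finding a $k$-clique, even if it handled only graphs that become bipartite after deleting one vertex. For unbounded clusters the same holds under a randomized reduction.

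Keywords: *clustering, cluster editing, matching, parameterized complexity, lower bound*

## INTRODUCTION

In graph clustering, the vertices of a graph represent objects and the edges join similar objects. The vertices must be divided into clusters so as to minimize the number of edges between clusters plus the number of nonadjacent pairs inside clusters. Il'ev, Il'eva, and Navrotskaya [2] studied the version in which each cluster has at most $p$ vertices. Both of their results rest on maximum matchings. A maximum matching solves the problem on triangle-free graphs, and it is one of the two solutions compared by their approximation algorithm.

We ask how far this solution can be improved: how hard is it to save $k$ edits over a maximum matching? The question concerns additive improvement, and we make no claims about approximation ratios.

Section 1 states the problems and reviews earlier work. In Section 2, we prove that saving $k$ edits is W[1]-hard for every fixed $p\ge4$ and for unbounded clusters. Section 3 concerns graphs that become bipartite after deleting one vertex. On these graphs, clustering with unbounded clusters is NP-hard. We also reduce the clique problem to saving $k$ edits on these graphs, with only linear growth of the parameter. The reduction is deterministic for $p=k+2$ and randomized for unbounded clusters. In Section 4, we show that whenever $k$ edits can be saved, they can be saved with only $O(k)$ vertices in clusters of size greater than two. This gives an $n^{O(k)}$-time algorithm for all $p$, and a polynomial-time criterion for a maximum matching to be optimal.

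## 1. THE PROBLEMS AND THE KNOWN RESULTS

All graphs are finite and simple. For $G=(V,E)$, put $n=|V|$ and let $\nu(G)$ be the size of a maximum matching. A *cluster graph* is a disjoint union of cliques. As in [2], $\mathcal M^{1,p}(V)$ denotes the set of cluster graphs on $V$ whose components have at most $p$ vertices, and $d(G,M)=|E\,\Delta\,E(M)|$. We assume $p\ge2$ and allow $p=\infty$.

**Problem $\mathbf A^{1,p}$.** Given $G$, find $M^*\in\mathcal M^{1,p}(V)$ minimizing $d(G,M^*)$.

Problem $\mathbf A^{1,\infty}$ is Problem $\mathbf A$ of [2], also known as Cluster Editing. The cluster graph formed by a maximum matching is at distance $|E|-\nu(G)$ from $G$. Thus the largest possible saving is

$$s_p(G)=|E|-\nu(G)-d(G,M^*)\ge0 .$$

**Problem $\mathbf B^{1,p}$.** Given $G$ and an integer $k\ge1$, decide whether $s_p(G)\ge k$.

A problem is *fixed-parameter tractable* if it can be solved in time $f(k)n^{O(1)}$. Here and below $f$ denotes a computable function. A W[1]-hard problem is not fixed-parameter tractable unless FPT = W[1]. The basic W[1]-hard problem is to decide whether a graph has a clique of a given size, the size being the parameter [8].

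Problem $\mathbf A^{1,p}$ is NP-hard for every fixed $p\ge3$ [3]. The algorithm of [2] has guarantee $\lfloor(p-1)^2/2\rfloor+1$. Guarantees independent of $p$ include $6$, due to Puleo and Milenkovic [14], and $356/203+\varepsilon$ in expectation, due to Ma et al. [13]. The following was proved by Fridman for $p=\infty$ and extended to all $p$ in [2].

**Theorem 1** [2, 4]. *If $G$ has no triangles, then $s_p(G)=0$.*

The work closest to ours is that of Eiben, Koana, and Wahlström [9], who answered a question recorded in the survey [7].

**Theorem 2** [9]. *There are randomized $f(k)n^{O(1)}$-time algorithms that decide whether $G$ contains*

(a) *a cluster subgraph with at least $\nu(G)+k$ edges;*

(b) *vertex-disjoint edges and triangles with at least $\nu(G)+k$ edges in total.*

Part (a) settles the variant of $\mathbf B^{1,\infty}$ in which edges may only be deleted. Part (b) settles $\mathbf B^{1,3}$, by Lemma 1 below. The same paper proves W[1]-hardness of Strong Triadic Closure above the matching number, and of covering a feasible set of a linear delta-matroid by disjoint 4-element sets. Parameterizations of Cluster Editing by the distance from *lower* bounds on the optimum are studied in [5, 11].

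For $p\ge4$, including $p=\infty$, we know of no earlier result deciding whether $\mathbf B^{1,p}$ is fixed-parameter tractable, or whether it is polynomially solvable for each fixed $k$. We answer both questions, the first under the assumption FPT $\ne$ W[1].

## 2. A LOWER BOUND FOR EVERY $p\ge4$

### 2.1. Gain and Indecomposable Clusters

For distinct vertices $u,v$, put $w(u,v)=1$ if $uv\in E$ and $w(u,v)=-1$ otherwise. For disjoint sets $S,T$, let $w(S,T)$ be the sum of $w(u,v)$ over $u\in S$, $v\in T$. The *gain* $g(C)$ of a set $C$ is the sum of $w$ over the unordered pairs in $C$. A *diamond* is a set of four vertices spanning exactly five edges. A single vertex, an edge, a triangle, and a diamond have gains $0$, $1$, $3$, and $4$.

A *packing* is a family $\mathcal F$ of disjoint nonempty vertex sets, each of size at most $p$. Its gain $g(\mathcal F)$ is the sum of the gains of its members. A *clustering* is a packing that covers $V$. The cluster graph of a clustering $\mathcal P$ is at distance $|E|-g(\mathcal P)$ from $G$, so

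$$s_p(G)=\max_{\mathcal P}g(\mathcal P)-\nu(G). \tag{1}$$

The *surplus* of a packing $\mathcal F$ with union $U$ is

$$\sigma_G(\mathcal F)=g(\mathcal F)+\nu(G-U)-\nu(G).$$

Completing $\mathcal F$ by a maximum matching of $G-U$ and by single vertices gives a clustering of gain $\nu(G)+\sigma_G(\mathcal F)$. Hence $s_p(G)$ is the largest surplus of a packing. Deleting a vertex lowers $\nu$ by at most one, so

$$\sigma_G(\mathcal F)\ge g(\mathcal F)-|U|. \tag{2}$$

Call a set $C$ *large* if $|C|\ge3$, and *indecomposable* if $w(S,C\setminus S)\ge1$ for every nonempty proper subset $S$ of $C$. Since

$$g(C)=g(S)+g(C\setminus S)+w(S,C\setminus S),$$

a cluster that is not indecomposable can be split without loss. Thus some optimal clustering has only indecomposable clusters. We call such an optimal clustering *reduced*. Its two-element clusters are edges of $G$. The next observation is standard.

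**Lemma 1.** *Let $C$ be large and indecomposable. Then $G[C]$ is connected, its minimum degree is at least $|C|/2$, and each of its edges and vertices lies in a triangle of $G[C]$.*

**Proof.** Every cut of $G[C]$ has positive weight and so contains an edge. A vertex of degree $\delta$ in $G[C]$ satisfies $2\delta-(|C|-1)\ge1$. If the ends of an edge $uv$ had no common neighbor in $C$, then $w(\{u,v\},C\setminus\{u,v\})\le0$. □

### 2.2. The Reduction

An instance of the *binary constraint problem* consists of a graph $J$ with $\ell$ edges and no isolated vertices, a nonempty alphabet $\Sigma$, and a relation $\rho_{ij}\subseteq\Sigma^2$ for each edge $ij$, $i<j$. The vertices of $J$ are numbered and are called variables. The question is whether they can be given values $a_i\in\Sigma$ with $(a_i,a_j)\in\rho_{ij}$ for all edges. Finding an $r$-clique is a special case with $\ell=\binom r2$, so this problem is W[1]-hard with respect to $\ell$.

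We first split the variables into copies, which is a standard device (see [10]). For each variable $i$, take a directed path with $\deg_J(i)+2$ nodes. Its first and last nodes are *terminals*. Its *inner* nodes correspond bijectively to the edges of $J$ at $i$. The arcs of the path carry the equality relation. For each edge $ij$ with $i<j$, add an arc carrying $\rho_{ij}$ from the corresponding inner node of $i$ to that of $j$.

The resulting digraph $D$ is acyclic and has $2\ell$ inner nodes. Each inner node is incident to three arcs, at least one entering and at least one leaving. The instance is satisfiable if and only if the inner nodes can be given values satisfying the relations on all arcs between inner nodes.

**Rule 1.** Construct a graph $G$ as follows.

(a) For each inner node $v$, value $a\in\Sigma$, and arc $e$ at $v$, create a *port* $[v,a,e]$ and its *mate* $[v,a,e]'$, and join them. Join $[v,a,e_1]$ to $[v,a,e_2]$ whenever $e_1$ enters $v$ and $e_2$ leaves $v$. The three ports with given $v$ and $a$ then induce a path $\Pi(v,a)$.

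(b) For each inner node $v$, create a *hub* $x_v$ adjacent to all ports of $v$, and attach a leaf to $x_v$.

(c) For each arc $e=(u,v)$ between inner nodes, join $[u,a,e]'$ to $[v,b,e]'$ whenever $(a,b)$ belongs to the relation on $e$. Make each terminal a vertex of $G$. If an arc $e$ joins a terminal and an inner node $v$, join that terminal to $[v,a,e]'$ for all $a$. The edges created in this step for an arc $e$ are the *links of $e$*.

After the hubs are deleted, $G$ is bipartite. One side consists of the ports of leaving arcs, the mates of ports of entering arcs, and the last terminals. Hence every triangle consists of a hub $x_v$ and an edge of some $\Pi(v,a)$.

The graph $G$ has a perfect matching. To see this, fix $a\in\Sigma$. For each arc on the path of a variable, take the link with value $a$ at its inner ends. At each inner node, match the two ports with value $a$ that belong to these arcs. Match all other ports to their mates, and the hubs to their leaves.

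Three-element blocks tied together by pairing conditions are also a source of hardness for delta-matroids in [9]. Here the edges inside unused blocks are available to the matching and could be used to evade the constraints. The acyclicity of $D$ prevents this.

**Lemma 2.** *Let $4\le p\le\infty$. Then $s_p(G)\ge3\ell$ if and only if the instance is satisfiable.*

**Proof.** Call $g(C)-|C|/2$ the *excess* of $C$. Since $\nu(G)=n/2$, formula (1) shows that $s_p(G)$ is the largest total excess of a clustering. A single vertex, an edge, a triangle, and a diamond have excesses $-1/2$, $0$, $3/2$, and $2$.

Suppose that the values $a_v$ satisfy all relations. Take the diamonds $\{x_v\}\cup\Pi(v,a_v)$ and leave the leaves single. For each arc take the link determined by these values, and match the unused ports to their mates. The total excess is $2\ell(2-1/2)=3\ell$.

Conversely, consider a reduced clustering of total excess at least $3\ell$. By Lemma 1, a large cluster $C$ consists of one hub $x_v$ and some ports of $v$. It contains a triangle, and therefore an end of some $\Pi(v,a)$. This end has at most two neighbors in $C$, so $|C|\le4$. Each port in $C$ is adjacent to another port in $C$. Thus $C$ is a triangle or a diamond $\{x_v\}\cup\Pi(v,a)$.

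In either case the leaf of $x_v$ forms a cluster by itself. Together, $C$ and this leaf have excess at most $3/2$, with equality only for a diamond. Consequently, every hub lies in a diamond $\{x_v\}\cup\Pi(v,a_v)$, and the two-element clusters form a matching $N$ covering all vertices except these diamonds and the leaves.

Let $\lambda_e$ be the number of links of $e$ in $N$. If $e$ is incident to a terminal, then $\lambda_e=1$. Now let $e$ be any arc at an inner node $v$. The mate $[v,a_v,e]'$ must be covered by a link, so $\lambda_e\ge1$. For $a\ne a_v$, the port $[v,a,e]$ is matched to another port exactly when its mate is covered by a link. Thus exactly $\lambda_e-1$ ports of the form $[v,a,e]$ are matched to ports. An edge between ports joins a port of an entering arc to a port of a leaving arc, so

$$\sum_{e\text{ enters }v}(\lambda_e-1)=\sum_{e\text{ leaves }v}(\lambda_e-1).$$

Every arc with $\lambda_e>1$ is therefore followed by another such arc. Since $D$ is finite and acyclic, $\lambda_e=1$ for all $e$.

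For an arc $e=(u,v)$ between inner nodes, the only link of $e$ in $N$ must cover both $[u,a_u,e]'$ and $[v,a_v,e]'$. Hence $(a_u,a_v)$ satisfies the relation on $e$. □

Rule 1 takes polynomial time. Setting $k=3\ell$, we obtain the first lower bound.

**Theorem 3.** *Problem $\mathbf B^{1,p}$ is* W[1]*-hard with respect to $k$ for every fixed $p\ge4$ and for $p=\infty$. This holds even on graphs that have a perfect matching and become bipartite after deleting $2k/3$ vertices.*

Comparison with Theorem 2 shows that hardness begins exactly at $p=4$. For unbounded clusters, it is caused by allowing edge insertions.

## 3. LOWER BOUNDS FOR ALMOST BIPARTITE GRAPHS

Call a graph *almost bipartite* if deleting one vertex makes it bipartite. By Lemma 1, a reduced clustering of such a graph has at most one large cluster. We show that choosing this single cluster is hard.

### 3.1. Large Clusters and Bicliques

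Let $B$ be a bipartite graph with sides $L$ and $R$, where $R$ is partitioned into nonempty *classes* $R_1,\dots,R_m$. For $R'\subseteq R$, let $c(R')$ be the number of classes meeting $R'$. A *biclique* is a pair $L'\subseteq L$, $R'\subseteq R$ with all edges between $L'$ and $R'$ present.

**Rule 2.** Add to $B$ a vertex $x$ adjacent to all of $L\cup R$. Attach a leaf to each vertex of $L\cup\{x\}$. For each $j$, add $|R_j|-1$ new vertices with neighborhood $R_j$. Denote the resulting graph by $B^+$.

The graph $B^+-x$ is bipartite.

**Lemma 3.** (a) *If $B$ has a biclique with $|L'|=|R'|=t$ and $2t+1\le p$, then $s_p(B^+)\ge t+c(R')-1$.*

(b) *If $s_p(B^+)\ge k\ge1$, then $B$ has a biclique with $|L'|+|R'|+1\le p$ and*

$$\min\{|L'|,|R'|\}+c(R')-1\ge k .$$

**Proof.** Take arbitrary $L'\subseteq L$ and $R'\subseteq R$, and let $C=\{x\}\cup L'\cup R'$. Put $a=|L'|$, $b=|R'|$, and $c=c(R')$. Let $\mu$ be the number of nonadjacent pairs in $L'\times R'$.

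Some maximum matching of $B^+$ matches all vertices of $L\cup\{x\}$ to their leaves. What remains is a disjoint union of complete bipartite graphs, one for each class. The same reasoning applies to $B^+-C$. Hence

$$\nu(B^+)=|L|+1+|R|-m,\qquad \nu(B^+-C)=|L|-a+|R|-m-(b-c).$$

Also $g(C)=a+b+ab-2\mu-\binom a2-\binom b2$. For $|C|\le p$ it follows that

$$\sigma_{B^+}(\{C\})=\frac{a+b-(a-b)^2}{2}+c-1-2\mu . \tag{3}$$

This proves (a).

For (b), take a reduced clustering. It has a large cluster because $k\ge1$. Every triangle of $B^+$ consists of $x$ and an edge of $B$. By Lemma 1, there is exactly one large cluster, and it has the form $C$ above. Thus $\sigma_{B^+}(\{C\})\ge k$. Since $(a-b)^2\ge|a-b|$, formula (3) gives

$$\min\{a,b\}+c-1-2\mu\ge k .$$

Delete from $R'$ every vertex with a nonneighbor in $L'$. At most $\mu$ vertices are deleted, so each of $\min\{a,b\}$ and $c$ falls by at most $\mu$. The remaining pair is the required biclique. □

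**Theorem 4.** *Problem $\mathbf A^{1,\infty}$ is* NP*-hard on almost bipartite graphs.*

**Proof.** Take $m=1$. By Lemma 3, $s_\infty(B^+)\ge k$ if and only if $B$ has a biclique with $k$ vertices on each side. Deciding this is NP-complete [1, Problem GT24]. □

### 3.2. A Reduction with Linear Growth of the Parameter

Lin [12] proved that the biclique problem is W[1]-hard. His reductions from the clique problem increase the parameter at least quadratically, which is too much for our purpose. We use the term $c(R')$ in Lemma 3, together with a Reed–Solomon code, to keep the growth linear. We also use randomness to exclude large bicliques, an idea that appears in [6, 12].

Let $\Gamma$ be a graph on $h$ vertices in which a clique of size $r\ge2$ is sought. Put

$$m=8r,\qquad k=2m-1=16r-1 .$$

Let $q$ be the least power of two such that $q\ge m$ and $q^r\ge h$, and put $Q=q^r$. Then $Q\le(2m)^rh$. Assign to the vertices $u$ of $\Gamma$ distinct polynomials $\varphi_u$ of degree less than $r$ over $\mathbb F_q$. Fix distinct elements $\alpha_{r+1},\dots,\alpha_m$ of $\mathbb F_q$.

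**Rule 3.** Let $L=L_0\cup L_1\cup\dots\cup L_r$, where $|L_0|=7r$ and $L_i=\{(i,u):u\in V(\Gamma)\}$ for $i\ge1$. Define the classes and edges of $B$ as follows.

(a) For $j\le r$, the class $R_j$ is a copy of $V(\Gamma)$. Join $(i,u)$ to $v\in R_j$ if $i=j$ and $u=v$, or if $i\ne j$ and $uv\in E(\Gamma)$.

(b) For $r<j\le m$, the class $R_j$ is a copy of $\mathbb F_q^{\,r}$. Join $(i,u)$ to $z\in R_j$ if $\varphi_u(\alpha_j)=z_i$.

(c) Join every vertex of $L_0$ to all of $R$.

**Lemma 4.** (a) *If $u_1,\dots,u_r$ form an $r$-clique, then the $m$ vertices of $L_0\cup\{(1,u_1),\dots,(r,u_r)\}$ have a common neighbor in every class.*

(b) *Two distinct vertices of one set $L_i$, $i\ge1$, have common neighbors in fewer than $2r$ classes.*

(c) *If $B$ has a biclique with $|L'|\ge m$ and $c(R')=m$, then $\Gamma$ has an $r$-clique.*

**Proof.** For (a), take $u_j\in R_j$ when $j\le r$, and $(\varphi_{u_1}(\alpha_j),\dots,\varphi_{u_r}(\alpha_j))\in R_j$ when $j>r$.

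If $(i,u)$ and $(i,u')$ have a common neighbor in $R_j$ with $j>r$, then $\varphi_u(\alpha_j)=\varphi_{u'}(\alpha_j)$. For $u\ne u'$ this holds for at most $r-1$ indices $j$, which proves (b).

In (c), part (b) shows that $L'$ has at most one vertex in each of $L_1,\dots,L_r$. Since $|L'|\ge8r$, it has exactly one vertex $(i,u_i)$ in each. For $j\le r$, a vertex of $R'\cap R_j$ must be $u_j$, and it is adjacent in $\Gamma$ to every $u_i$ with $i\ne j$. □

**Theorem 5.** (a) *Suppose that Problem $\mathbf B^{1,p}$ with $p=k+2$ can be solved on almost bipartite graphs in time $f(k)n^{o(k)}$. Then the existence of an $r$-clique in an $h$-vertex graph can be decided in time $f'(r)h^{o(r)}$ for some computable $f'$.*

(b) *The same supposition for $p=\infty$ gives a randomized algorithm for the clique problem with this running time and error probability at most $1/10$.*

**Proof.** (a) Here $p=2m+1$. If $\Gamma$ has an $r$-clique, Lemmas 4(a) and 3(a) give $s_p(B^+)\ge2m-1=k$.

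Conversely, if $s_p(B^+)\ge k$, then Lemma 3(b) gives a biclique with $|L'|+|R'|\le2m$ and

$$\min\{|L'|,|R'|\}+c(R')\ge2m. \tag{4}$$

Both terms in (4) are at most $m$, so both equal $m$. By Lemma 4(c), $\Gamma$ has an $r$-clique.

(b) Replace each vertex of $R$ by $Q^2$ copies with the same class and neighborhood. Keep all edges at $L_0$, and keep each other edge independently with probability $1/q$. Call the resulting graph $\widetilde B$ and its right side $\widetilde R$. Parts (b) and (c) of Lemma 4 hold for $\widetilde B$ in every outcome.

Suppose that $\Gamma$ has an $r$-clique, and fix one. In each class, a copy of the common neighbor from Lemma 4(a) keeps all $r$ required edges with probability $1/Q$. The probability that some class has no such copy is at most

$$m(1-1/Q)^{Q^2}\le Qe^{-Q}<1/10 .$$

Outside this event, Lemma 3(a) gives $s_\infty(\widetilde B^+)\ge k$.

Suppose now that $\Gamma$ has no $r$-clique. We have $|L\setminus L_0|=rh\le Q^2$ and $|\widetilde R|\le mQ^3\le Q^4$. Put $t=7r$. The probability that some $t$ vertices of $L\setminus L_0$ and $t$ vertices of $\widetilde R$ form a biclique is at most

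$$Q^{6t}q^{-t^2}=Q^{-t}<1/10 .$$

Assume that no such biclique exists but $s_\infty(\widetilde B^+)\ge k$. By Lemma 3(b), some biclique satisfies (4). There are two cases.

*Case 1:* $L'$ has two vertices in one of $L_1,\dots,L_r$. Then $c(R')<2r$ by Lemma 4(b), and (4) gives $|L'|,|R'|>14r$. Thus $|L'\setminus L_0|>t$ and $|R'|>t$, contrary to the assumption.

*Case 2:* $L'$ has at most one vertex in each of $L_1,\dots,L_r$. Then $|L'|\le m$, and (4) gives $|L'|=c(R')=m$. By Lemma 4(c), $\Gamma$ has an $r$-clique, again a contradiction.

In both (a) and (b), the constructed graph is almost bipartite and has $O(mQ^3)=O(m(2m)^{3r}h^3)$ vertices. It is built in time polynomial in its size, and $k=16r-1$. The stated running times follow. □

## 4. AN ALGORITHM FOR PROBLEM $\mathbf B^{1,p}$

We now show that an exponent linear in $k$ can be attained. Since $s_2(G)=0$, assume $3\le p\le\infty$. As in the proof of Theorem 2(a) in [9], we first remove small profitable sets greedily. The main difficulty is that the clusters meeting the removed vertices need not be cliques and have no evident bound on their size.

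### 4.1. The Case of a Stable Graph

A *move* in a graph $H$ is a packing of positive surplus in $H$ that consists either of one set of at most five vertices or of two disjoint triangles. Call $H$ *stable* if it has no move.

**Lemma 5.** *Let $H$ be stable, $U\subseteq V(H)$, and $|U|\le p$. Then $U$ can be partitioned into* pieces, *each a diamond, a triangle, an edge, or a single vertex, so that $w(S,S')\le0$ for all distinct pieces $S,S'$. Moreover, $w(S,S')\ne-1$ if neither piece is a single vertex.*

**Proof.** A 4-clique has gain $6$, and five vertices spanning at least eight edges have gain at least $6$. By (2), either of these inside $U$ would give a move. So neither occurs.

Remove diamonds from $U$ as long as possible, then triangles, then edges. The vertices left over are pairwise nonadjacent and become single pieces.

When a diamond is removed, each remaining vertex has at most two neighbors in it, since otherwise five vertices would span at least eight edges. When a triangle is removed, each remaining vertex has at most one neighbor in it, since no diamond or 4-clique is available. When an edge is removed, each remaining vertex has at most one neighbor in it, since no triangle is available.

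Thus $w(S,S')\le0$ for all distinct pieces, and $w(S,S')\le-3$ for two triangles. If one of the two pieces has even size, then $w(S,S')$ is even. □

**Lemma 6.** *Let $H$ be stable, and let $T$ be the union of a packing of triangles and diamonds. Then $\nu(H-T)=\nu(H)-|T|$.*

**Proof.** Suppose that $\nu(H-T)>\nu(H)-|T|$. We first find a set $W\subseteq T$ of one or two vertices such that

$$\nu(H-W)>\nu(H)-|W|. \tag{5}$$

Let $N$ be a maximum matching of $H$. If $N$ misses a vertex of $T$, or has an edge inside $T$, take that vertex or edge as $W$.

Otherwise, the edges of $N$ avoiding $T$ form a matching of size $\nu(H)-|T|$. This matching is not maximum in $H-T$, so it has an augmenting path there. Let $W\subseteq T$ consist of the vertices matched by $N$ to the ends of the path. The set $W$ is nonempty because $N$ is maximum. Deleting from $N$ the $|W|$ edges at $W$ and augmenting along the path proves (5).

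Inequality (5) remains true when $W$ is replaced by a superset. If $W$ lies in one member of the packing, that member has gain equal to its size and so gives a move. Otherwise $W$ meets two members. Every vertex of a diamond lies in one of its triangles, so $W$ is covered by two disjoint triangles. They have gain $6$ and form a move. Both cases contradict stability. □

### 4.2. The General Case

Fix a reduced clustering $\mathcal P$ of $G$ with as few vertices in large clusters as possible. In the next two lemmas, $X\subseteq V$ is any set such that $H=G-X$ is stable, and $Z$ is the set of vertices outside $X$ whose clusters meet $X$.

**Lemma 7.** *At most $2|Z|$ large clusters of $\mathcal P$ avoid $X$, and each of them is a triangle or a diamond.*

**Proof.** A cluster avoiding $X$ is indecomposable, so its partition in Lemma 5 has only one piece. This proves the second assertion.

Let $T$ be the union of the large clusters avoiding $X$, and put $H'=H-Z$. Since $\mathcal P$ is optimal, the two-element clusters avoiding $X$ form a maximum matching $N$ of $H'-T$. By Lemma 6,

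$$|N|\le\nu(H-T)=\nu(H)-|T|\le\nu(H')+|Z|-|T| .$$

The symmetric difference of $N$ and a maximum matching of $H'$ therefore contains at least $|T|-|Z|$ vertex-disjoint $N$-augmenting paths. Vertices of $T$ are not covered by $N$, so they occur on these paths only as ends. Each path has an end in $T$, because $N$ is maximum in $H'-T$.

Let $a$ of the paths have exactly one end in $T$, and let $b$ have two. From $a+b\ge|T|-|Z|$ and $a+2b\le|T|$ we obtain $a\ge|T|-2|Z|$.

Suppose that $T$ contains more than $2|Z|$ clusters. Then for one of them, say $S$, every vertex is an end of a path of the first kind. Dissolve $S$ and augment $N$ along these $|S|$ paths. We lose $g(S)=|S|$ and gain $|S|$ matching edges. The result is a reduced clustering with fewer vertices in large clusters, a contradiction. □

**Lemma 8.** *If $k\ge1$ and $|Z|\ge12k+13|X|$, then $G$ has a packing of surplus at least $k$ covering at most $4k+5|X|$ vertices.*

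**Proof.** For each cluster $C$ meeting $X$, partition $C\setminus X$ by Lemma 5. Suppose that $j\ge1$ of its pieces are single vertices. They are pairwise nonadjacent, so any one of them, $v$, satisfies

$$1\le w(\{v\},C\setminus\{v\})\le|C\cap X|-(j-1).$$

Hence $j\le|C\cap X|$, and there are at most $|X|$ single pieces in total. Let $\mathcal S$ be the set of all other pieces. Then

$$|\mathcal S|\ge(|Z|-|X|)/4\ge3(k+|X|).$$

Say that $S,S'\in\mathcal S$ *conflict* if they lie in the same cluster and $w(S,S')<0$. In that case $w(S,S')\le-2$. For a piece $S\in\mathcal S$ in a cluster $C$, let $\gamma(S)$ be the number of pieces conflicting with it, and put

$$Y(S)=\{y\in C\cap X: w(\{y\},S)>0\}.$$

Since $C$ is indecomposable and $|S|\le4$,

$$1\le w(S,C\setminus S)\le4|Y(S)|-2\gamma(S).$$

Thus $Y(S)$ is nonempty and $\gamma(S)<2|Y(S)|$.

Choose $y(S)\in Y(S)$ uniformly and independently for all $S\in\mathcal S$. Form a graph on $\mathcal S$ by joining $S$ and $S'$ when they conflict and $y(S)=y(S')$. The expected degree of $S$ is at most $\gamma(S)/|Y(S)|<2$. Fix a choice for which the average degree is less than $2$. By Turán's theorem, this graph has an independent set of size at least $|\mathcal S|/3$. Select exactly $k+|X|$ pieces from that set.

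For each $y\in X$ chosen by some selected piece, let $C_y$ consist of $y$ and all selected pieces $S$ with $y(S)=y$. Let $t_y$ be the number of these pieces. The sets $C_y$ are disjoint and each lies in a cluster of $\mathcal P$, so they form a packing. It covers at most $4(k+|X|)+|X|$ vertices.

Two pieces in one $C_y$ do not conflict, so the weight between them is zero. Also, $w(\{y\},S)$ is positive and has the parity of $|S|$. Therefore $g(S)+w(\{y\},S)$ is at least $3$ for an edge, $4$ for a triangle, and $6$ for a diamond. In each case it is at least $|S|+1$, whence

$$g(C_y)\ge|C_y|-1+t_y .$$

By (2), the surplus of the packing is at least $\sum_y(t_y-1)\ge(k+|X|)-|X|=k$. □

**Theorem 6.** *Let $3\le p\le\infty$ and $k\ge1$.*

(a) *A maximum matching is an optimal solution of Problem $\mathbf A^{1,p}$ on $G$ if and only if $G$ is stable.*

(b) *If $s_p(G)\ge k$, then some packing of surplus at least $k$ covers at most $816k$ vertices.*

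**Proof.** (a) If $G$ has a move, then $s_p(G)\ge1$. If $G$ is stable, apply Lemma 7 with $X=Z=\varnothing$. Then $\mathcal P$ has no large clusters, so $s_p(G)=0$.

(b) If $\mathcal F$ is a packing with union $U$ and $\mathcal F'$ is a packing in $G-U$, then

$$\sigma_G(\mathcal F\cup\mathcal F')=\sigma_G(\mathcal F)+\sigma_{G-U}(\mathcal F').$$

Starting from $G$, repeatedly find a move and delete its vertices. If this can be done $k$ times, the moves together have surplus at least $k$ and cover at most $6k$ vertices.

Otherwise we reach a stable graph $G-X$ with $|X|<6k$. If $|Z|\ge12k+13|X|$, Lemma 8 gives a suitable packing on at most $34k$ vertices.

In the remaining case $|Z|<90k$. The large clusters of $\mathcal P$ form a packing of surplus $s_p(G)\ge k$. By Lemma 7, they cover at most

$$|X|+|Z|+4\cdot2|Z|\le816k$$

vertices. □

Part (a) extends Theorem 1 to a necessary and sufficient condition. It can be checked in polynomial time, since a move has at most six vertices. Part (b) justifies the following algorithm.

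**Algorithm $S$.**

*Input:* a graph $G$, a bound $p$, and an integer $k\ge1$.

*Step 1.* List all packings covering at most $816k$ vertices, and compute the surplus of each with a maximum matching algorithm.

*Step 2.* If some packing has surplus at least $k$, complete it by a maximum matching and single vertices, and return this clustering. Otherwise report that $s_p(G)<k$.

*End.*

Step 1 examines $n^{O(k)}$ packings. To find an optimal clustering, start from a maximum matching and run the algorithm for $k=1,2,\dots$ until it reports failure.

**Corollary.** *Problem $\mathbf B^{1,p}$ can be solved in time $n^{O(k)}$, and Problem $\mathbf A^{1,p}$ in time $n^{O(s_p(G)+1)}$. The constants in the exponents do not depend on $p$, which may be infinite or part of the input.*

By Theorem 3, for each $p\ge4$ the dependence of the exponent on $k$ cannot be removed unless FPT = W[1]. By Theorem 5, when $p$ is part of the input the exponent cannot be lowered to $o(k)$ unless the same is possible for the clique problem. We do not determine the order of the best exponent for a fixed finite $p\ge4$.

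**Remark.** The constant $816$ has not been optimized, but the linear order in Theorem 6(b) is necessary, even for the size of a single cluster. Apply Rule 2 to $B=K_{k,k}$ with one class. By Lemma 3, $s_p(B^+)\ge k$ if and only if $p\ge2k+1$.
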